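# The resolution limit for superposed shifts of an unknown symmetric shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a regression function made of $p$ weighted and shifted copies of one unknown symmetric shape, when the shifts lie at a small distance $\Delta$ from each other. With $n$ observations and a known shape, the copies can be separated down to $\Delta\asymp n^{-1/(4p-2)}$. We prove that for an unknown shape the limit is exactly $n^{-1/(8p-2)}$ if $p\ge3$, and $n^{-1/10}$ if $p=2$. Above this limit, an estimator which does not depend on $\Delta$ recovers almost every configuration at the optimal rate, and it is asymptotically normal. At or below the limit, every estimator fails on a nonnegligible set of configurations. The main ingredient is an analogue of Prony's theorem: a generic measure with $p$ atoms is determined by its first $2p$ odd cumulants.

## 1. Introduction

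Overlapping copies of a single pulse appear in many measurements, such as radar echoes, neighboring spectral lines or nearby sources under a microscope. Often nothing is known about the pulse except its symmetry. Such data fall within the shape-invariant models, which go back to Lawton, Sylvestre and Maggio [14]. Bercu and Fraysse [3] consider the periodic version

$$Y_i=h(X_i)+\varepsilon_i,\qquad h(x)=\sum_{k=1}^p a_kf(x-\theta_k),\tag{1.1}$$

where we have absorbed their overall mean into the shape $f$. They treat the case $p=1$, and they estimate the shift at rate $\sqrt n$ from one harmonic, with no smoothness assumption on $f$. In that case, ignorance of a smooth shape only affects the second-order term of the risk; see Dalalyan, Golubev and Tsybakov [8].

As soon as $p\ge2$, the basic question is how close the copies can be before it becomes impossible to tell them apart. We answer it for positive weights $a_k$ and shifts

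$$\theta_k=\theta_0+\Delta_nx_k,\qquad \Delta_n\to0.\tag{1.2}$$

For a known shape, this is the problem of super-resolution, whose study goes back to Donoho [9]. Batenkov, Goldman and Yomdin [2] show that a cluster of $p$ sources amplifies the noise by a factor $\Delta^{-(2p-1)}$. At noise level $n^{-1/2}$, this gives the limit $n^{-1/(4p-2)}$. Heinrich and Kahn [12] obtain the same exponent for finite mixtures, and Wu and Yang [17] show that it becomes $1/(4p)$ for Gaussian components with an unknown common variance.

Less is known for an unknown shape. Chi [6] assumes that the shape lies in a known low-dimensional space and that the sources are well separated. Lian, Zhu and Cao [15] study the quantum information on the separation of sources under an unknown response. For mixtures of translates of an unknown symmetric law, Bordes, Mottelet and Vandekerkhove [4], Hunter, Wang and Hettmansperger [13] and Butucea and Vandekerkhove [5] establish identifiability for two or three components and construct estimators when the locations are fixed. To our knowledge, the resolution limit with a nonparametric symmetric shape has not been determined.

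Our main result is that, for $p\ge3$, almost every configuration can be recovered if and only if

$$n\Delta_n^{8p-2}\longrightarrow\infty .$$

The optimal relative error is then $n^{-1/2}\Delta_n^{-(4p-3)}$. Hence, in contrast with the case $p=1$, ignorance of the shape roughly squares the required sample size.

The exponents arise as follows. A symmetric shape has real Fourier coefficients, so only the phases of the coefficients of $h$ carry information on the shifts. This observation underlies [3, 5], and reconstruction from phases is a classical theme in signal processing [11]. For a small cluster, the phases reveal the odd cumulants of $\sum a_k\delta_{x_k}$, and the cumulant of order $r$ is damped by $\Delta^r$. As there are $2p-1$ unknowns, one has to reach the order $4p-3$. However, for $p\ge3$, there is an open set of configurations which have a twin with the same odd cumulants up to this order. The heart of the paper is the proof that the very next odd cumulant separates a generic configuration from all its twins. The usual Vandermonde argument would require $p^2$ odd cumulants instead of $2p$.

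The rescaling of clusters and the matching of moments in lower bounds come from [2, 12, 17]. Cumulants were used to study identifiability of Gaussian mixtures by Agostini, Améndola and Ranestad [1]. Our algebraic proof relies on a weighted form of the deformation to the normal cone [10].

Section 2 states the identification results. Section 3 describes the estimator and its asymptotic behavior, and Section 4 gives the resolution limit. The identification results are proved in Section 5 and the statistical results in Section 6.

## 2. Identification of the shifts

Let $p\ge2$. A *configuration* is a measure $\mu=\sum_{k=1}^pa_k\delta_{x_k}$ with $a_k>0$, $\sum a_k=1$ and $x_1<\dots<x_p$. We identify it with the vector $(a_1,\dots,a_{p-1},x_1,\dots,x_p)$, so that configurations form an open subset $\mathcal C_p$ of $\mathbb R^{2p-1}$. The cumulants of a finitely supported measure $\mu$ of mass one are defined by

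$$M_\mu(t)=\int e^{tx}\,d\mu(x),\qquad \log M_\mu(t)=\sum_{r\ge1}\kappa_r(\mu)\frac{t^r}{r!}.$$

We denote by $\Phi=(\kappa_1,\kappa_3,\dots,\kappa_{4p-3})$ the vector of the first $2p-1$ odd cumulants.

**Theorem 2.1.** *There is a nonzero polynomial $\Pi$ on $\mathbb R^{2p-1}$ such that every $\mu$ in $\mathcal G_p=\{\mu\in\mathcal C_p:\Pi(\mu)\ne0\}$ has the following properties.*

1. *$\kappa_3(\mu)\neq0$, and the Jacobian matrix $D\Phi(\mu)$ is invertible.*
2. *If a measure $\mu'$ of mass one has at most $p$ atoms and $\kappa_r(\mu')=\kappa_r(\mu)$ for $r=1,3,\dots,4p-1$, then $\mu'=\mu$. The atoms and the weights of $\mu'$ may be complex.*

The set $\mathcal G_p$ is open and has full Lebesgue measure in $\mathcal C_p$. The next result says when the last cumulant is needed.

**Theorem 2.2.** *If $p\ge3$, there are two distinct configurations at which $\Phi$ takes the same value and $D\Phi$ is invertible. If $p=2$, a configuration with $\kappa_3\ne0$ is determined by $\Phi$ among the probability measures with at most two atoms.*

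*Proof.* Both theorems are proved in Section 5. ∎

**Remark 2.1.** An exceptional set is unavoidable, since a symmetric configuration can be absorbed into the shape. By Theorem 1 of [13], Theorem 2.1 implies the generic identifiability conjectured there. What matters for resolution is the exact number $2p$.

## 3. Estimation of the shifts

We consider (1.1) and (1.2) with a fixed $|\theta_0|<1/4$ and $\Delta_n>0$. The errors $(\varepsilon_i)$ are i.i.d., centered, with variance $\sigma^2>0$, and independent of $(X_i)$. We fix $L>0$ and a set $J$ of $2p$ positive integers containing $1$, for instance $J=\{1,\dots,2p\}$. We write $f_j=\int_{-1/2}^{1/2}\cos(2\pi jx)f(x)\,dx$.

$(\mathcal H_1)$ The $(X_i)$ are i.i.d. on $[-1/2,1/2]$, with a known density $g$ bounded away from zero.

$(\mathcal H_2)$ The shape belongs to the class $\mathcal F$, assumed nonempty, of even $1$-periodic functions such that $\|f\|_\infty<L$ and $|f_j|>1/L$ for all $j\in J$.

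The data enter only through $2p$ averages, which can be updated recursively:

$$\widehat h_n(j)=\frac1n\sum_{i=1}^n\frac{Y_i\,e^{2\pi \mathrm i jX_i}}{g(X_i)},\qquad j\in J.$$

Since the signs of the $f_j$ are unknown, we estimate the phases by

$$\widehat\phi_1=\tfrac12\operatorname{Arg}\big(\widehat h_n(1)^2\big),\qquad \widehat\phi_j=j\widehat\phi_1+\tfrac12\operatorname{Arg}\big(\widehat h_n(j)^2e^{-2\mathrm ij\widehat\phi_1}\big).$$

For a probability measure $\nu$ whose support has diameter at most $\delta=1/(8\max J)$, the theoretical phases are

$$\phi_j(\nu)=2\pi j\kappa_1(\nu)+\operatorname{Arg}\int e^{2\pi\mathrm ij(x-\kappa_1(\nu))}\,d\nu(x).$$

Let $V$ be the square matrix with entries

$$V_{j,r}=(-1)^{r-1}\frac{(2\pi j)^{2r-1}}{(2r-1)!},\qquad j\in J,\quad 1\le r\le2p.$$

Up to nonzero row and column factors, it is a Vandermonde matrix in $j^2$, so it is invertible. Put $\widehat\Lambda_n=V^{-1}\widehat\phi$ and $\Lambda(\nu)=V^{-1}\phi(\nu)$. Our estimator $(\widehat a,\widehat\theta)$ is a measurable minimizer of

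$$\mathcal Q_n(a,\theta)=n\Big|\widehat\Lambda_n-\Lambda\Big(\sum_ka_k\delta_{\theta_k}\Big)\Big|^2+\log\Big(\theta_p-\theta_1+\frac1n\Big)\tag{3.1}$$

over the compact set where $a$ is a probability vector, $-1/2\le\theta_1\le\dots\le\theta_p\le1/2$ and $\theta_p-\theta_1\le\delta$. Thanks to the logarithmic penalty, $\Delta_n$ need not be known.

The relative error of an estimator is the vector

$$E_n=\Big(\widehat a_1-a_1,\dots,\widehat a_{p-1}-a_{p-1},\frac{\widehat\theta_1-\theta_1}{\Delta_n},\dots,\frac{\widehat\theta_p-\theta_p}{\Delta_n}\Big).$$

We set

$$d_2=5,\qquad d_p=4p-1\quad\text{for }p\ge3.$$

**Theorem 3.1.** *Under $(\mathcal H_1)$ and $(\mathcal H_2)$, suppose that $n\Delta_n^{2d_p}\to\infty$. Then the estimator (3.1) satisfies*

$$E_n=O_{\mathbb P}\big(n^{-1/2}\Delta_n^{-(4p-3)}\big),$$

*uniformly for $f\in\mathcal F$ and $\mu$ in any compact subset of $\mathcal G_p$.*

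To describe the limit law, let $v(\mu)$ be the last column of $D\Phi(\mu)^{-1}$, and put

$$S(x)=\sum_{j\in J}(V^{-1})_{2p-1,j}\frac{\sin(2\pi jx)}{f_j},\qquad \tau^2=\int_{-1/2}^{1/2}\frac{S^2(x-\theta_0)}{g(x)}\big(f^2(x-\theta_0)+\sigma^2\big)\,dx.$$

**Theorem 3.2.** *Under the same assumptions, for fixed $f\in\mathcal F$ and $\mu\in\mathcal G_p$,*

$$\sqrt n\,\Delta_n^{4p-3}E_n\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\tau^2v(\mu)v(\mu)^{T}\big).$$

*Proof.* See Section 6 for both theorems. ∎

**Remark 3.1.** As in [3], the shape is not estimated and need not be smooth. The limiting covariance has rank one, because the error concentrates in the direction which preserves the first $2p-2$ odd cumulants. We do not claim that $\tau^2$ is minimal, nor that (3.1) is easy to minimize for large $p$.

## 4. The resolution limit

We say that a sequence of estimators *resolves* $\mu$ if $E_n\to0$ in probability, uniformly for $f\in\mathcal F$. For the lower bounds we add one hypothesis.

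$(\mathcal H_3)$ The errors are Gaussian.

**Theorem 4.1.** *Under $(\mathcal H_1)$, $(\mathcal H_2)$ and $(\mathcal H_3)$, there is a sequence of estimators which resolves almost every configuration if and only if*

$$n\Delta_n^{8p-2}\to\infty\quad(p\ge3),\qquad\qquad n\Delta_n^{10}\to\infty\quad(p=2).$$

*The condition remains necessary if $\theta_0$ and $\Delta_n$ are known.*

The rate of Theorem 3.1 cannot be improved either.

**Theorem 4.2.** *Under the same hypotheses, let $\mathcal U$ be a neighborhood of a point of $\mathcal G_p$. There is $c>0$ such that, for all large $n$ and every estimator,*

$$\sup_{\mu\in\mathcal U,\ f\in\mathcal F}\mathbb P\Big(|E_n|\ge c\min\big(1,\,n^{-1/2}\Delta_n^{-(4p-3)}\big)\Big)\ge c .$$

*Proof.* See Section 6.3 for both theorems. ∎

**Remark 4.1.** A local analysis would predict the limit $n^{-1/(8p-6)}$, at which the rate in Theorem 4.2 is of order one. This prediction is right for $p=2$ and wrong for every $p\ge3$. Between the two scales, the obstacle is the confusion between twin configurations.

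## 5. Proofs of the identification results

For $F$ holomorphic near $0$, we write $F[j]=F^{(j)}(0)$, $\check F(t)=F(-t)$ and $\operatorname{odd}F=(F-\check F)/2$. We use three standard facts; see [7] for the third.

* **(F1)** A solution of a linear differential equation of order $d$ with constant coefficients is zero if $F[0]=\dots=F[d-1]=0$.
* **(F2)** A solution of a linear recurrence of order $d$, with constant coefficients and nonzero characteristic roots, is zero if it vanishes at $d$ consecutive indices.
* **(F3)** If a complex analytic set of pure dimension $d$ is intersected with the zero set of a holomorphic function, all components of the intersection have dimension at least $d-1$. If $Z$ and $Z'$ are analytic, the closure of $Z\setminus Z'$ is the union of the irreducible components of $Z$ not contained in $Z'$.

### 5.1. Reduction to a dimension bound

For $p\ge1$, let $\mathcal X_p=\mathbb C^{2p-1}$, with coordinates $(x_1,\dots,x_p,m_1,\dots,m_{p-1})$. A point of $\mathcal X_p$ defines an entire function $M$ by

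$$\prod_{k=1}^p\Big(\frac d{dt}-x_k\Big)M=0,\qquad M(0)=1,\qquad M[j]=m_j\quad(1\le j<p).$$

We denote the point by $M$ as well, and we call the $x_k$ its *nodes*. When the nodes are distinct, $M=\sum a_ke^{x_kt}$ with $\sum a_k=1$, and nodes and weights are local coordinates. A node of weight zero is called *idle*. Idle nodes are part of the data of the point, and the proof rests on them.

The group $\mathbb C^*$ acts by $x_k\mapsto\lambda x_k$, $m_j\mapsto\lambda^jm_j$, which replaces $M(t)$ by $M(\lambda t)$. Each $M[j]$ is a polynomial on $\mathcal X_p$, homogeneous of degree $j$ for this action.

For $(M,N)\in\mathcal X_p\times\mathcal X_q$, put $m=p+q$ and

$$G=\operatorname{odd}(M\check N),\qquad Z_{p,q}=\{G[1]=G[3]=\dots=G[2m-1]=0\}.$$

With $K=\operatorname{odd}\log(M/N)$, we have

$$2G=\check MN\,(e^{2K}-1).\tag{5.1}$$

Hence $Z_{p,q}$ is the set of pairs with the same first $m$ odd cumulants. We call a pair *trivial* if $M=N$ as functions, or if $e^{-ct}M$ and $e^{-ct}N$ are both even for some $c$. Trivial pairs form an algebraic set $T_{p,q}$, on which $G\equiv0$. To *center* such a pair is to multiply $M$ and $N$ by $e^{-M[1]t}$.

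**Proposition 5.1.** *For all $p,q\ge1$, every irreducible component of $Z_{p,q}$ of dimension at least $m-1$ is contained in $T_{p,q}$.*

### 5.2. Two lemmas

**Lemma 5.1.** *All irreducible components of $T_{p,q}$ have dimension $m-1$. Each has a dense Zariski-open subset, whose points we call good, on which the differentials of $G[1],G[3],\dots,G[2m-3]$ are independent. After centering, each component is of one of the following types:*

* *(O) $M=N=1$ at all points;*
* *(D) $M=N$ at all points, and $M[3]\ne0$ at good points;*
* *(S) $M$ and $N$ are even at all points, and $M[2]\ne N[2]$ at good points.*

*Proof.* Call *order* of a function the order of its minimal differential equation with constant coefficients. If $M=N$ has order $i$, then $i$ nodes are shared and the other $m-2i$ are free. For each choice of the shared labels, this gives an irreducible family with $(2i-1)+(m-2i)=m-1$ parameters.

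The minimal characteristic polynomial of an even function of order $i$ is even or odd. Such a function, with value $1$ at $0$, is therefore described by $\lfloor i/2\rfloor$ pairs of opposite nodes and $\lceil i/2\rceil-1$ initial values. Even functions of orders $i$ and $i'$, together with the center $c$ and the free nodes, thus give irreducible families with

$$(i-1)+(i'-1)+1+(m-i-i')=m-1$$

parameters. The components of $T_{p,q}$ are the closures of these finitely many families. They are of type (O) when the orders equal one. Otherwise, the inequality in (D) or (S) holds generically.

It remains to find one point of each family where the differentials are independent. By (5.1), we may replace $G$ by $K$. Suppose that $M$ has distinct nodes, and likewise $N$. The image of $dK$ then contains the function $t$, the function $\operatorname{odd}(e^{xt}/M)$ for each node $x$ of $M$, and $\operatorname{odd}(te^{xt}/M)$ for each node which is not idle. It contains the analogous functions for $N$. We need $m-1$ of these functions to be independent modulo $t^{2m-1}$.

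In the family $M=N$, put one shared node at $0$ and let the weights of the other shared nodes tend to zero. Then $M$ and $N$ tend to $1$.

In the even family, take $c=0$. If $i$ is odd, concentrate the mass of $M$ on the node $0$. If $i$ is even, concentrate it on a pair $\pm\epsilon$, which contributes the function $\tanh(\epsilon t)$. Do the same for $N$, with $\pm2\epsilon$. As $\epsilon\to0$, the span of $t$ and of these hyperbolic tangents tends to the span of $t,\dots,t^{2r-1}$, where $r-1\le2$ is the number of tangents.

In both cases, the limit is a list of $m-1$ functions. It consists of $t,\dots,t^{2r-1}$ (with $r=1$ in the first case), of $\sinh(xt)$ and $t\cosh(xt)$ for each remaining shared node or opposite pair, and of $\sinh(xt)$ for each idle node. Choose these $x$ with distinct nonzero squares. The functions are then independent, and they solve a common differential equation of order $2m-2$. By (F1), they are independent modulo $t^{2m-1}$. Independence persists near the limit. ∎

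**Lemma 5.2.** *If $p,q\le2$, then $Z_{p,q}=T_{p,q}$.*

*Proof.* Take a pair in $Z_{p,q}$ and translate it so that $\kappa_1=0$. Then $M''=bM'+vM$ for some $b$ and $v$, with $v=0$ if $p=1$. The function $u=M'/M$ satisfies $u'=v+bu-u^2$ and $u(0)=0$. This gives

$$\kappa_3=bv,\qquad\kappa_5=bv(b^2-8v),\qquad\kappa_7=bv(b^4-52b^2v+136v^2).$$

If $\kappa_3=0$, both $M$ and $N$ are even. Otherwise $p=q=2$, and with $\alpha=\kappa_5/\kappa_3$,

$$\kappa_3^2=v^2(\alpha+8v),\qquad \kappa_7/\kappa_3=\alpha^2-36\alpha v-216v^2.\tag{5.2}$$

Suppose that two values $v\ne v'$ satisfy (5.2). The second equation gives $\alpha=-6(v+v')$. The first then gives

$$0=\alpha(v+v')+8(v^2+vv'+v'^2)=2(v-v')^2,$$

which is absurd. Hence $v$ and $b$ are determined, and $M=N$. ∎

### 5.3. Proof of Proposition 5.1

We argue by induction on $m$. By Lemma 5.2 and symmetry, we may assume that $q\ge3$. Suppose that $Z$ is an irreducible component of $Z_{p,q}$, of dimension at least $m-1$, which is not contained in $T_{p,q}$.

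**Step 1: a point of $Z$ with remote nodes.** The set $Z$ is closed and invariant under $\mathbb C^*$, so it contains the origin. Intersect it with the hypersurfaces

$$M[1]=\dots=M[p]=0,\qquad N[2]=N[4]=\dots=N[2\lfloor q/2\rfloor]=0.$$

They pass through the origin, and their number is $p+\lfloor q/2\rfloor\le m-2$. By (F3), the intersection contains a point $z\ne0$.

At this point, (F1) applied to $M-1$ gives $M=1$. The equations of $Z_{p,q}$ then give $N[j]=0$ for odd $j\le2m-1$. Thus $N[1]=\dots=N[q]=0$, and $N=1$. Since $z\ne0$, some node is nonzero.

Among the nonzero points of $Z$ with $M=N=1$, choose $z$ with the smallest number $s\ge1$ of nonzero nodes. We call these nodes *remote*. Let $p_0,q_0\ge1$ be the numbers of zero nodes of $M$ and $N$, and put $m_0=p_0+q_0=m-s$.

**Step 2: degeneration of $Z$ at $z$.** Near $z$, the small nodes and the remote nodes have coprime characteristic polynomials. We can therefore write uniquely

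$$M=\frac{M_0+A}{1+A(0)},\qquad N=\frac{N_0+B}{1+B(0)}.$$

Here $y=(M_0,N_0)\in\mathcal X_{p_0}\times\mathcal X_{q_0}$ carries the small nodes, while $A$ and $B$ solve the differential equations given by the remote nodes. Let $\xi\in\mathbb C^s$ list the remote nodes, and let $b\in\mathbb C^s$ list the initial values of $A$ and $B$. Then $(y,\xi,b)$ is a holomorphic chart in which $z=(0,\xi^0,0)$. We keep $\xi$ in a small polydisc around $\xi^0$ on which no coordinate vanishes.

Put $w=2m_0$ and $\pi_\lambda(y,\xi,b)=(\lambda\cdot y,\xi,\lambda^wb)$. If $\pi_\lambda(y,\xi,b)\in Z$, then

$$\lambda^jG_y[j]+\lambda^wF_y[j]+\lambda^{2w}H[j]=0,\qquad j=1,3,\dots,2m-1,\tag{5.3}$$

where $G_y=\operatorname{odd}(M_0\check N_0)$, $H=\operatorname{odd}(A\check B)$ and

$$F_y(t)=\operatorname{odd}\big(A(t)\check N_0(\lambda t)-B(t)\check M_0(\lambda t)\big).$$

Let $C$ be the fiber at $\lambda=0$ of the closure of $\{(\lambda,u):\lambda\ne0,\ \pi_\lambda u\in Z\}$. It contains $z$. By (F3), it is analytic, and its components have dimension at least $\dim Z\ge m-1$.

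Divide (5.3) by $\lambda^{\min(j,w)}$ and let $\lambda\to0$. The equations with $j<w$ show that $y\in Z_{p_0,q_0}$ on $C$. The others show that $(A-B)[j]=0$ for $s$ consecutive odd values of $j$. The sequence $(A-B)[2i+1]$ satisfies the recurrence with characteristic roots $\xi_1^2,\dots,\xi_s^2$. By (F2), we obtain

$$C\subset Z_{p_0,q_0}\times W,\qquad W=\{(\xi,b):\operatorname{odd}(A-B)=0\}.$$

Partition the polydisc according to the relations $\xi_k=\pm\xi_l$ which hold. Each piece is open in a linear space $\Xi$, whose dimension $e$ is the number of distinct squares $\xi_k^2$. Over this piece, the linear map $b\mapsto\operatorname{odd}(A-B)$ has rank at least $e$. Hence $\dim W\le s$. The induction hypothesis and Lemma 5.1 give $\dim Z_{p_0,q_0}\le m_0-1$.

As $(m_0-1)+s=m-1$, any component of $C$ is a product $T'\times W'$. Here $T'$ is a component of $T_{p_0,q_0}$, and $W'$ is a component of $W$ of dimension $s$. The projection of $W'$ must contain a nonempty open subset of one of the spaces $\Xi$, over which the rank is exactly $e$.

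If $(y,\xi,b)\in C$, then $(0,\xi,0)\in Z$ because $Z$ is closed. Since $Z$ is algebraic, it therefore contains the point with $M=N=1$ and nodes $(0,\xi)$ for *every* $\xi\in\Xi$. If $e\ge2$, we could set one class of remote nodes to zero, contrary to the minimality of $s$. Thus $e=1$, and all remote nodes equal $\pm x$.

A repeated remote node in $M$ or in $N$ would make the rank at least $2$. Consequently, on a nonempty open subset of $W'$,

$$A=c_1e^{xt}-c_2e^{-xt},\qquad B=-c_3e^{xt}+c_4e^{-xt},\qquad\sum_{k\in I}c_k=0.\tag{5.4}$$

Here $I\subset\{1,2,3,4\}$ has $s$ elements and labels the nodes which are present, and $c_k=0$ for $k\notin I$. The vector $c$ fills an open subset of the hyperplane in (5.4).

**Step 3: elimination of the small nodes.** Fix a good point $y^*\in T'$ and a point $(x_*,c^*)$ of $W'$ as in (5.4). If $s\ge2$, we choose $c^*$ outside a proper algebraic subset of the hyperplane. We require that no sum of the $c^*_k$ over a nonempty proper subset of $I$ vanishes. Two further requirements, depending only on $I$ and $y^*$, are stated in Step 4.

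Since $Z\setminus T_{p,q}$ is dense in $Z$, there are sequences $\lambda\to0$ and $(y,\xi,b)$, the latter converging to the chosen point, such that

$$\pi_\lambda(y,\xi,b)\in Z\setminus T_{p,q}.\tag{5.5}$$

We omit the index of the sequences and pass to subsequences freely. Estimates on functions are understood for each Taylor coefficient.

By Lemma 5.1, the equations $G_y[1]=\dots=G_y[w-3]=0$ define near $y^*$ a manifold of dimension $m_0-1$. This manifold contains $T'$, so it coincides locally with $T'$. Let $y'$ be a point of $T'$ nearest to $y$, and put $\eta=|y-y'|$. Then

$$\eta=O\Big(\max_{j\le w-3}|G_y[j]|\Big),\qquad G_y=O(\eta),\qquad F_y=F_{y'}+O(\eta).$$

Set $\Theta=F_{y'}+\lambda^wH$ and $\|\Theta\|=\max_{j\le2m-1}|\Theta[j]|$. Equation (5.3) becomes

$$\lambda^{j-w}G_y[j]+\Theta[j]=O(\eta).$$

The indices $j\le w-3$ give $\eta=O(|\lambda|^3(\|\Theta\|+\eta))$. The other indices give $\Theta[j]=O(\eta/|\lambda|)$. Therefore

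$$\eta=O(|\lambda|^3\|\Theta\|),\qquad\Theta[j]=O(|\lambda|^2\|\Theta\|)\quad\text{for }j\in\mathcal J,\tag{5.6}$$

where $\mathcal J=\{w-1,w+1,\dots,2m-1\}$ consists of $s+1$ consecutive odd integers. Thus $s$ remote nodes have to satisfy $s+1$ equations.

**Step 4: the remote nodes.** From now on, $(M_0,N_0)$ denotes $y'$. A common translation of all nodes changes neither $\Theta$ nor triviality. After a translation of size $O(\lambda)$, we may thus assume that $y'$ is centered, and we center $y^*$ accordingly.

Write the remote nodes as $\pm(x+\delta_k)$, $k\in I$, with the signs and coefficients of (5.4). We can arrange that $x\to x_*$, that all $\delta_k\to0$, and that one $\delta_k$ is zero. Since $\operatorname{odd}\check F=-\operatorname{odd}F$,

$$F_{y'}=\operatorname{odd}(e^{xt}\Gamma),\qquad\Gamma(t)=\sum_{k\in I}c_ke^{\delta_kt}U_k(\lambda t),\qquad(U_1,U_2,U_3,U_4)=(\check N_0,N_0,\check M_0,M_0).$$

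Suppose that for some integer $d$,

$$\gamma:=\max_{i\le d}|\Gamma[i]|>0,\qquad\Gamma[i]=o(\gamma)\quad\text{for all }i>d.\tag{5.7}$$

With $g_i=\lim\Gamma[i]/\gamma$, we then have for odd $j$

$$\frac{F_{y'}[j]}\gamma\longrightarrow x_*^jQ(j),\qquad Q(j)=\sum_{i\le d}\binom jig_ix_*^{-i}.$$

The polynomial $Q$ is nonzero and has degree at most $d$. If moreover $\lambda^wH=o(\gamma)$, then (5.6) shows that

$$Q\text{ vanishes on }\mathcal J,\quad\text{which is impossible if }d\le s.\tag{5.8}$$

In checking (5.7) and computing the $g_i$, we may divide $\Gamma$ by any $U_k(\lambda t)$, since this factor tends to $1$.

*Case 1: the functions $U_k$, $k\in I$, coincide at all points of $T'$.* After division, $\Gamma=\sum_{k\in I}c_ke^{\delta_kt}$. This function solves a differential equation of order $s$ whose characteristic roots tend to zero. Hence either $\Gamma=0$,  or (5.7) holds with $d=s-1$.

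Suppose first that $I$ contains $\{1,4\}$ or $\{2,3\}$. We have

$$H\longrightarrow(c_1^*c_4^*-c_2^*c_3^*)\sinh(2x_*t).$$

The factor in parentheses does not vanish identically on the hyperplane, and we require it to be nonzero. Divide $\Theta$ by $\max(\gamma,|\lambda|^w)$, with $\gamma=0$ if $\Gamma=0$. The limit of the $j$-th coefficient has the form $x_*^jQ_1(j)+\beta(2x_*)^j$, where $\deg Q_1\le s-1$ and $(Q_1,\beta)\ne0$. By (5.6), it vanishes on $\mathcal J$. This contradicts (F2).

Otherwise, $I$ is a singleton or one of the sets $\{1,2\}$, $\{3,4\}$, $\{1,3\}$, $\{2,4\}$. In the last two cases, $H=O(\max|\delta_k|)=O(|\Gamma[1]|)$. In the other cases, $H=0$. Thus (5.8) forces $\Gamma=0$. It follows that $H=0$ and $\Theta=0$, and (5.6) gives $y=y'$. There are three possibilities.

* If $I$ is a singleton, then $A=B=0$.
* If $I$ is $\{1,2\}$ or $\{3,4\}$, then $T'$ has type (O) or (S), and $A$ and $B$ are even.
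* If $I$ is $\{1,3\}$ or $\{2,4\}$, then $T'$ has type (O) or (D), and $A=B$.

In each of them the point $\pi_\lambda(y,\xi,b)$ is trivial, contrary to (5.5).

*Case 2: they do not all coincide.* Then $T'$ has type (D) or (S), so $m_0\ge3$ and $w\ge6$. The $U_k$ form two groups of equal functions. These are $\{1,3\}$ and $\{2,4\}$ in type (D), and $\{1,2\}$ and $\{3,4\}$ in type (S). They split $I$ into two nonempty sets $I'$ and $I''$.

Put $U=U_{k'}/U_{k''}$ for $k'\in I'$ and $k''\in I''$, and let $u_j$ be the value of $(\log U)[j]$ at $y^*$. By Lemma 5.1,

$$\text{(D):}\quad u_1=u_2=u_4=0,\ \ u_3\ne0;\qquad\qquad\text{(S):}\quad u_1=u_3=0,\ \ u_2\ne0.$$

We first treat type (D) with $s=2$. After relabeling and division, $\Gamma=c'e^{\delta' t}U(\lambda t)+c''$, where $\log U$ is odd and has no linear term. Hence

$$\Gamma[1]=c'\delta',\qquad\Gamma[2]=c'\delta'^2,\qquad\Gamma[3]=c'\big(\delta'^3+(u_3+o(1))\lambda^3\big),$$

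and the higher coefficients are $O(|\delta'|^4+|\lambda|^4)$. So (5.7) holds with $d=3$, with $g_2=0$ and with $|\lambda|^3=O(\gamma)$. In particular, $\lambda^wH=o(\gamma)$, and $Q$ vanishes at the three points of $\mathcal J$. Thus $Q$ is a cubic. Since $g_2=0$, its roots add up to $3$. This is impossible for three distinct positive odd integers.

In all the remaining situations, put $\rho=\max(|\lambda|,\max_k|\delta_k|)$. Let $\lambda/\rho\to\ell$ and $\delta_k/\rho\to e_k$. These limits are not all zero, and

$$\Gamma(t/\rho)\longrightarrow\Gamma^*(t)=\sum_{k\in I}c_k^*e^{e_kt}U_k^*(\ell t),$$

where $U_k^*$ is the value of $U_k$ at $y^*$. We claim that $\Gamma^*[i]\ne0$ for some $i\le s$. Granting this, (5.7) holds with $d=s$ and $\rho^s=O(\gamma)$. Since $w>4\ge s$, we have $\lambda^wH=o(\gamma)$, and (5.8) gives a contradiction.

To prove the claim, normalize the measures $\sum_{I'}c_k^*\delta_{e_k}$ and $\sum_{I''}c_k^*\delta_{e_k}$, whose masses are opposite and nonzero. Let $e'$ and $e''$ be the gaps between their atoms, the gap being zero for a singleton. Their cumulants of order $j\ge2$ are $\beta_j(\alpha')e'^j$ and $\beta_j(\alpha'')e''^j$. Here $\alpha'$ and $\alpha''$ are normalized weights, and

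$$\beta_2(\alpha)=\alpha(1-\alpha),\qquad\beta_3=\beta_2\,(1-2\alpha),\qquad\beta_4=\beta_2\,(1-6\beta_2).$$

If the claim fails, the two normalized measures have the same mean, and

$$\beta_j(\alpha'')e''^j-\beta_j(\alpha')e'^j=u_j\ell^j,\qquad2\le j\le s.\tag{5.9}$$

Our last requirement on $c^*$ is that (5.9) implies $e'=e''=\ell=0$. The equality of the means then makes all the $e_k$ equal, hence zero, which is the desired contradiction. It remains to see that this requirement holds generically.

If $s=2$, the type is (S), both gaps vanish, and $u_2\neq0$ gives $\ell=0$.

If $s=3$, only one gap is present, and $\beta_2\beta_3\ne0$ for generic weights. Exactly one of $u_2$ and $u_3$ is zero. The corresponding equation shows that the gap is zero, and the other one gives $\ell=0$.

If $s=4$, the pairs $(\alpha',\alpha'')$ for which (5.9) has a nonzero solution form an algebraic set, because the equations are homogeneous. It suffices to find one pair outside this set. Consider $(1/3,1/2)$ and $(1/2,1/3)$, and note that $\beta_4/\beta_2^2$ equals $-3/2$ at $1/3$ and $-2$ at $1/2$.

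* In type (D), the equations $j=2$ and $j=4$ force both gaps to vanish, and $j=3$ gives $\ell=0$.
* In type (S), the equation $j=3$ forces the gap with weight $1/3$ to vanish. A nonzero solution then requires $u_4=-2u_2^2$ for the first pair, and $u_4=2u_2^2$ for the second. As $u_2\ne0$, one of the two pairs is suitable.

All cases lead to a contradiction, and Proposition 5.1 is proved. ∎

### 5.4. Proof of Theorem 2.1

Take $q=p$. By Proposition 5.1, the components of $Z_{p,p}$ not contained in $T_{p,p}$ have dimension at most $2p-2$. Their projections to the first factor $\mathcal X_p=\mathbb C^{2p-1}$ lie in the zero set of a nonzero polynomial $\Pi_0$. If $\Pi_0(M)\ne0$ and $(M,N)\in Z_{p,p}$, the pair is trivial. If moreover $\kappa_3\ne0$, then $N=M$.

The polynomial map $(a,x)\mapsto M_\mu\in\mathcal X_p$ is locally invertible where the nodes are distinct, so $\Pi_0(M_\mu)$ is a nonzero polynomial in $\mu$. Lemma 5.1, applied to the component $M=N$ of order $p$, shows that $\det D\Phi$ does not vanish identically. We can therefore take

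$$\Pi(\mu)=|\Pi_0(M_\mu)|^2\,\kappa_3(\mu)\det D\Phi(\mu).\qquad∎$$

### 5.5. Proof of Theorem 2.2

Let $p=2$ and $\kappa_3\ne0$. In (5.2), we have $v=\kappa_2>0$ and $\alpha+8v=b^2>0$. In this region, $v^2(\alpha+8v)$ is strictly increasing in $v$. Hence $\kappa_3$ and $\kappa_5$ determine $v$ and $b$, and $\kappa_1$ then determines the measure.

Let $p\ge3$. Put $r=p-1$ and $z_k^0=(-1)^{r-k}(2k-1)$ for $1\le k\le r$. A telescoping sum gives

$$\frac{\sinh(2rt)}{\cosh t}=2\sum_{k=1}^r\sinh(z_k^0t).$$

Consider the probability measures $\mu_\epsilon$ and $\mu'_\epsilon$ whose moment generating functions are proportional to

$$e^{\epsilon ut}\Big(1+\epsilon\sum_{k=1}^rb_ke^{z_kt}\Big)\qquad\text{and}\qquad\cosh t+\epsilon e^{2rt}.$$

The odd parts of their logarithms are $\epsilon\big(ut+\sum b_k\sinh(z_kt)\big)$ and $\epsilon\sinh(2rt)/\cosh t$, up to $O(\epsilon^2)$. Thus the map

$$(u,b,z)\longmapsto\epsilon^{-1}\big(\Phi(\mu_\epsilon)-\Phi(\mu'_\epsilon)\big)$$

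extends smoothly to $\epsilon=0$, where it vanishes at $u=0$, $b_k=2$, $z=z^0$. Its differential there is invertible, by (F1) applied to the functions $t$, $\sinh(z_k^0t)$ and $t\cosh(z_k^0t)$.

For small $\epsilon>0$, the implicit function theorem gives a configuration $\mu_\epsilon$ with $\Phi(\mu_\epsilon)=\Phi(\mu'_\epsilon)$ and $D\Phi(\mu_\epsilon)$ invertible. The measure $\mu'_\epsilon$ has three atoms. Since $p\ge3$ and $\mathcal G_p$ is dense, it can be approximated by configurations $\mu'\in\mathcal G_p$ with bounded nodes. By the inverse function theorem, $\Phi(\mu')=\Phi(\mu)$ for some $\mu$ close to $\mu_\epsilon$. Finally $\mu\ne\mu'$, because their largest weights are close to $1$ and $1/2$ respectively. ∎

## 6. Proofs of the statistical results

### 6.1. Proof of Theorem 3.1

To obtain uniformity, it suffices to treat an arbitrary sequence of shapes in $\mathcal F$ and an arbitrary sequence of configurations $\mu_n\to\mu\in\mathcal G_p$. Write $\Delta=\Delta_n$, $\nu_n=\sum a_k\delta_{\theta_k}$ and $\widehat\nu_n=\sum\widehat a_k\delta_{\widehat\theta_k}$.

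The mean of $\widehat h_n(j)$ is $h(j)=f_jM_{\nu_n}(2\pi\mathrm ij)$, which stays away from zero. Its variance is $O(1/n)$. Moreover, $\phi_1(\nu_n)\to2\pi\theta_0\in(-\pi/2,\pi/2)$ and $\phi_j(\nu_n)-j\phi_1(\nu_n)\to0$. Hence, with probability tending to one,

$$\widehat\phi_j-\phi_j(\nu_n)=\operatorname{Arg}\big(\widehat h_n(j)/h(j)\big).\tag{6.1}$$

In particular, $\widehat\Lambda_n-\Lambda(\nu_n)=O_{\mathbb P}(n^{-1/2})$.

Suppose that the support of a probability measure $\nu$ has diameter at most $D\le\delta$. On the disc $|t|\le1/D$, the function $e^{-\kappa_1t}M_\nu(t)$ has modulus at most $e$ and real part at least $e^{-1}\cos1$. Its logarithm is therefore bounded there. Since $\phi_j(\nu)=\operatorname{Im}\log M_\nu(2\pi\mathrm ij)$ and $2\pi jD\le\pi/4$, Cauchy's estimates give

$$\Lambda_r(\nu)=\kappa_{2r-1}(\nu)+O(D^{4p+1}),\qquad1\le r\le2p.\tag{6.2}$$

We now show that the penalty selects the right scale. Let $\widehat D=\widehat\theta_p-\widehat\theta_1$. Comparing the criterion with its value at the true parameter, we find

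$$n|\widehat\Lambda_n-\Lambda(\widehat\nu_n)|^2+\log\frac{\widehat D+1/n}{\theta_p-\theta_1+1/n}\le O_{\mathbb P}(1).\tag{6.3}$$

As $n\Delta^{10}\to\infty$, this implies $\widehat D=O_{\mathbb P}(\Delta)$ and

$$\Lambda(\widehat\nu_n)-\Lambda(\nu_n)=O_{\mathbb P}\big(\sqrt{(\log n)/n}\big)=o_{\mathbb P}(\Delta^3).$$

By (6.2), $\Lambda_2(\nu_n)\sim\Delta^3\kappa_3(\mu)$ with $\kappa_3(\mu)\ne0$, whereas $\Lambda_2(\widehat\nu_n)=O(\widehat D^3)$. Thus $\Delta=O_{\mathbb P}(\widehat D)$. The logarithm in (6.3) is then bounded in probability, so that

$$\widehat\Lambda_n-\Lambda(\widehat\nu_n)=O_{\mathbb P}(n^{-1/2}),\qquad\Lambda(\widehat\nu_n)-\Lambda(\nu_n)=O_{\mathbb P}(n^{-1/2}).\tag{6.4}$$

Let $\widehat\mu_n$ be the image of $\widehat\nu_n$ under $x\mapsto(x-\theta_0)/\Delta$, so that $E_n=\widehat\mu_n-\mu_n$. From (6.2) and (6.4),

$$\kappa_{2r-1}(\widehat\mu_n)-\kappa_{2r-1}(\mu_n)=O_{\mathbb P}\big(n^{-1/2}\Delta^{-(2r-1)}+\Delta^2\big),\qquad1\le r\le2p.$$

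All odd cumulants of order at most $d_p$ are therefore estimated consistently. The mean of $\widehat\mu_n$ and the range of its nodes are bounded in probability, hence so are the nodes. Compactness and Theorem 2.1, or Theorem 2.2 if $p=2$, now give $\widehat\mu_n\to\mu$ in probability. This convergence holds for the parameter vectors, since $\mu$ has exactly $p$ atoms and the nodes are ordered.

For a configuration $\mu'$ with image $\nu'$ under $x\mapsto\theta_0+\Delta x$, put

$$\Psi_{n,r}(\mu')=\Delta^{-(2r-1)}\big(\Lambda_r(\nu')-\theta_0\mathbf 1_{\{r=1\}}\big),\qquad1\le r\le2p.$$

Near $t=0$, the function $\log M_{\mu'}(t)$ is jointly analytic in $t$ and $\mu'$. Hence $\Psi_{n,r}\to\kappa_{2r-1}$ in $C^1$ on a neighborhood of $\mu$. With $\Psi_n=(\Psi_{n,r})_{r\le2p-1}$, we obtain

$$E_n=\big(D\Phi(\mu)^{-1}+o_{\mathbb P}(1)\big)\big(\Psi_n(\widehat\mu_n)-\Psi_n(\mu_n)\big).\tag{6.5}$$

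By (6.4), the $r$-th coordinate of the last factor is $O_{\mathbb P}(n^{-1/2}\Delta^{-(2r-1)})$. This proves the theorem. ∎

### 6.2. Proof of Theorem 3.2

With probability tending to one, the minimizer of (3.1) is an interior point, near which $\Psi_n$ is a system of coordinates. Put $R=\widehat\Lambda_n-\Lambda(\widehat\nu_n)$. In these coordinates, $\Psi_{n,2p}$ and the penalty have bounded derivatives. Differentiating the criterion in the last coordinate therefore gives

$$n\Delta^{4p-3}R_{2p-1}=O_{\mathbb P}\big(n\Delta^{4p-1}|R_{2p}|+1\big).$$

By (6.4), it follows that $\sqrt nR_{2p-1}\to0$ in probability. Then (6.5) yields

$$\sqrt n\,\Delta^{4p-3}E_n=v(\mu)\,\sqrt n\big(\widehat\Lambda_n-\Lambda(\nu_n)\big)_{2p-1}+o_{\mathbb P}(1).$$

Moreover, (6.1) shows that

$$\sqrt n\big(\widehat\phi_j-\phi_j(\nu_n)\big)=\frac1{\sqrt n}\sum_{i=1}^n\operatorname{Im}\frac{Y_ie^{2\pi\mathrm ijX_i}}{h(j)\,g(X_i)}+o_{\mathbb P}(1).$$

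For each $n$, the summands are i.i.d. and centered. By $(\mathcal H_1)$ and the continuity of translations in $L^2$, they converge in $L^2$ to

$$\frac{\big(f(X_i-\theta_0)+\varepsilon_i\big)\sin\big(2\pi j(X_i-\theta_0)\big)}{f_j\,g(X_i)}.$$

We may thus replace them by these limits. The central limit theorem gives the result, with variance $\tau^2$. ∎

### 6.3. Proofs of Theorems 4.1 and 4.2

The class $\mathcal F$ contains a trigonometric polynomial $f$, for example a Fejér mean of high order of one of its elements. Let $\mu$ and $\mu'$ lie in a compact subset of $\mathcal C_p$ and have the same odd cumulants of order less than $d$. The function $\operatorname{odd}\log(M_\mu/M_{\mu'})$ is $O(|\mu-\mu'|)$ on a fixed disc, and it vanishes to order $d$ at the origin. By the Schwarz lemma, the phases of $M_\mu(2\pi\mathrm ij\Delta)$ and $M_{\mu'}(2\pi\mathrm ij\Delta)$ differ by $O(|\mu-\mu'|\Delta^d)$ at each frequency $j$ of $f$.

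Define an even trigonometric polynomial $\widetilde f$ by

$$\widetilde f_j=f_j\,\frac{|M_\mu(2\pi\mathrm ij\Delta)|}{|M_{\mu'}(2\pi\mathrm ij\Delta)|}.$$

It tends uniformly to $f$, so it belongs to $\mathcal F$ for large $n$. The regression functions given by $(\mu,f)$ and $(\mu',\widetilde f)$ have Fourier coefficients of equal moduli. They therefore differ uniformly by $O(|\mu-\mu'|\Delta^d)$. Under $(\mathcal H_3)$, the corresponding laws $P_n$ and $P_n'$ of the sample satisfy

$$\mathrm{KL}(P_n,P_n')\le Cn|\mu-\mu'|^2\Delta^{2d}.\tag{6.6}$$

We combine this with the Bretagnolle–Huber inequality [16, Chapter 2]: for every event $\mathcal A$,

$$P_n(\mathcal A)+P_n'(\mathcal A^c)\ge\tfrac12\exp\big(-\mathrm{KL}(P_n,P_n')\big).\tag{6.7}$$

For Theorem 4.2, let $\mu\in\mathcal G_p$ be the given point, and put $\epsilon_n=\min(1,n^{-1/2}\Delta^{-(4p-3)})$. Use $\Phi$ as a chart near $\mu$. Obtain $\mu'\in\mathcal U$ by adding a small fixed multiple of $\epsilon_n$ to the last coordinate. Then $|\mu-\mu'|\asymp\epsilon_n$, and (6.6) with $d=4p-3$ is bounded. The theorem follows from (6.7), applied to the event that the rescaled estimate is closer to $\mu'$ than to $\mu$.

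In Theorem 4.1, sufficiency follows from Theorem 3.1. For necessity, we use a diffeomorphism $\mu\mapsto\mu'$ between two disjoint nonempty open subsets of $\mathcal C_p$ which preserves the odd cumulants of order less than $d_p$. For $p\ge3$, Theorem 2.2 and the inverse function theorem provide one. For $p=2$, take a small translation of the last coordinate of the chart $\Phi$, restricted to a small ball.

Suppose that a sequence of estimators resolves almost every configuration. Since diffeomorphisms preserve null sets, it resolves both members of one such pair $\mu\ne\mu'$. Choosing the member closer to the rescaled estimate gives a test between $P_n$ and $P_n'$ whose two error probabilities tend to zero. By (6.7), $\mathrm{KL}(P_n,P_n')\to\infty$. Then (6.6) with $d=d_p$ gives $n\Delta_n^{2d_p}\to\infty$, as claimed. ∎
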